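# The Structure of Optimal Protocols Combining Anti-Angiogenic Treatment with Chemotherapy in the Hahnfeldt Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Angiogenic inhibitors are usually combined with a cytotoxic drug, and the two agents must be scheduled together. We minimize the tumor volume in the model of Hahnfeldt et al., with free terminal time and with bounds on the dose rates and total amounts of both agents. We assume that the initial state lies below the untreated equilibrium with a tumor that is not shrinking, that the tumor growth parameter does not exceed the vascular stimulation rate, and that the cytotoxic drug acts at least as strongly on the tumor as on its vessels. For all dose limits, optimal chemotherapy is never interrupted once it has begun. Under three further explicit inequalities, its dose rate is nondecreasing and every optimal protocol has at most eight junction times. Under the same inequalities we determine exactly when chemotherapy is a single full-dose session for all total amounts. When this criterion fails, there are large total amounts for which all but a bounded quantity of the cytotoxic drug must be given on a singular arc, and every single-session protocol is worse by an exponential factor.

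## 1 Introduction

Anti-angiogenic treatment acts on the vessels that support a tumor, while chemotherapy kills tumor cells directly. The two effects interact. A smaller tumor stimulates its vasculature less, but it also inhibits it less, and the surviving cells are better supplied. It is therefore unclear in which order the agents should be given, and whether chemotherapy should come in one session, in several, or continuously at a reduced rate.

For the inhibitor alone these questions are well understood. Ergun, Camphausen and Wein [4] posed the scheduling problem for a modification of the model of Hahnfeldt et al. [2]. The paper [1], which is our starting point, decides the local optimality of singular arcs for general stimulation and inhibition terms by means of the operator $\mathcal L=q\partial_q-1$. Global syntheses for the original model and several variants were obtained in [5, 6].

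The problem with both agents was formulated by d'Onofrio, Ledzewicz, Maurer and Schättler [7]. They computed the singular control of the inhibitor and showed that chemotherapy is bang-bang along it. In the numerical solutions of [7, 8], see also [9], chemotherapy is one full-dose session at the end of treatment. The papers [10, 11] continue the analysis of related formulations. To our knowledge, no bound on the number of arcs that holds for all total amounts was known for the two-agent problem, nor was it known when the single session is optimal.

In this paper we prove three results under the assumptions (S) of Section 2.

1. For arbitrary dose limits, optimal chemotherapy continues without interruption from its start to the terminal time (Theorem 1).
2. Suppose also that the inhibitor is strong enough, the cytotoxic rate is moderate, and the initial vasculature is not excessive, as specified by (H1)–(H3) in Section 5. Then chemotherapy has at most three arcs and a nondecreasing rate, and the inhibitor has at most seven arcs (Theorem 2). Saturation of singular controls is included.
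3. Under the same additional hypotheses, an explicit threshold decides whether the single session is optimal for all total amounts (Theorem 3).

For the growth parameters of [1], with the dose limits given in Section 6, these results confirm the single session for moderate amounts. They refute it for suitable large amounts, unless the cytotoxic drug acts equally on tumor and vessels. Reduced-rate, or *metronomic*, chemotherapy has been supported by simulations [12] and by models with a saturating drug effect [13]. Here it arises with a linear log-kill term, because the *other* agent has reached its maximum rate.

## 2 A Mathematical Model for Combination Therapy

Let $p$ be the tumor volume and $q$ the carrying capacity of the vasculature. With dose rates $u$ for the inhibitor and $v$ for the cytotoxic agent, the model of [7] is

$$\dot p=-\xi p\ln(p/q)-\varphi vp,\qquad \dot q=bp-(\mu+dp^{2/3})q-Guq-\eta vq. \tag{1}$$

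For $v=0$ this is model (A) of [1]. We choose dose units in which $G=\varphi=1$. Then $\eta$ is the ratio of the cytotoxic effects on vessels and tumor, and we put $\kappa=1-\eta$.

**[OC]** For a free terminal time $T\ge0$, minimize $p(T)$ subject to (1) and the initial condition $(p_0,q_0)$, over all measurable $u:[0,T]\to[0,a]$ and $v:[0,T]\to[0,c]$ with $\int_0^Tu\,dt\le A$ and $\int_0^Tv\,dt\le B$.

The constants $a,c,d,A,B$ are positive. With $\bar p=((b-\mu)/d)^{3/2}$, we assume throughout that

$$0\le\mu<b,\qquad 0<\xi\le b,\qquad 0\le\eta\le1,\qquad 0<p_0\le q_0<\bar p. \tag{S}$$

By [3], the point $(\bar p,\bar p)$ is globally asymptotically stable in the positive quadrant for the untreated system.

We use the variables $x=\ln p$ and $w=\ln(p/q)$, so that $w(0)\le0$, and the abbreviations

$$s=be^w,\qquad k=\tfrac23dp^{2/3},\qquad F=s-\mu-\tfrac32k,\qquad g=\xi w+F .$$

Then

$$\dot x=-\xi w-v,\qquad \dot w=u-\kappa v-g, \tag{2}$$

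$$\dot s=s\dot w,\qquad \dot k=\tfrac23k\dot x,\qquad \dot g=(\xi+s)\dot w-k\dot x. \tag{3}$$

If $\Delta$ denotes stimulation minus inhibition, as in [1], then $s=-\mathcal L\Delta/q$ and $k=-(\mathcal L+p\partial_p)\Delta/q$. Thus $k$ measures how much faster inhibition grows than stimulation when $p$ and $q$ are scaled together. Its positivity is what favors late chemotherapy.

**Lemma 1** *Along every admissible trajectory, $p,q\le\bar p$, and hence $k\le\frac23b$. Moreover,*

$$w\le\min\{A,a/b\},\qquad p\ge p_0\exp\Big(-\frac{\xi A}{\xi+b}-B\Big).$$

**Proof.** On the edge $p=\bar p$ of $(0,\bar p]^2$ we have $\dot p\le0$. On the edge $q=\bar p$, the function $F$ is convex in $p$ and nonpositive at $p=0$ and $p=\bar p$, so $\dot q\le0$. Hence $p,q\le\bar p$.

It follows that $g\ge(\xi+b)w$ for $w\ge0$. The positive part $w_+$ therefore satisfies $\dot w_+\le u-(\xi+b)w_+$ and $w_+(0)=0$. This gives the bounds on $w$ and $\int w_+\le A/(\xi+b)$. The last claim follows from (2). ∎

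Since $T$ is not bounded a priori and the system is not monotone, existence requires an argument.

**Proposition 1** *Problem [OC] has an optimal solution.*

**Proof.** By Lemma 1 all admissible trajectories lie in one compact subset of the positive quadrant. By global stability there are $T_0,\varepsilon_0>0$ such that every piece of such a trajectory with duration $T_0$ and $\int(u+v)<\varepsilon_0$ ends in $\{p\ge p_0,\ q\ge q_0\}$. Fix an integer $N>(A+B)/\varepsilon_0$. Every admissible trajectory then lies in this set at some time $t_1\ge T-NT_0$.

Write such a trajectory as $(x^*,z^*)$, where $z=\ln q$, and regard $F$ as a function of $(x,z)$. On $[t_1,T]$, starting from $(\ln p_0,\ln q_0)$, solve

$$x'=\nu\xi(z-x)-v,\qquad z'=\nu F(x,z)-u-\eta v,$$

where

$$\nu=1+\frac{\big(F(x,z)-F(\max\{x,x^*\},z)\big)_+}{\max\{|F(x,z)|,\,k/2\}}.$$

In the time $\int\nu\,dt$ this is an admissible trajectory with controls $u/\nu$ and $v/\nu$. It therefore exists on the whole interval, and $\nu$ has a uniform bound $\bar\nu$.

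We have $F_x=s-k$, and $s/k$ increases with $x$ for fixed $z$. If the numerator above is positive, then $s<k$ at $(x,z)$, and so $F(x,z)<-k/2$. Consequently $\nu F(x,z)\le F(\max\{x,x^*\},z)$ in all cases. Also $\nu=1$ when $x\ge x^*$. Gronwall's inequality for $(x-x^*)_++(z-z^*)_+$ now gives $x\le x^*$.

The infimum is thus unchanged by the restriction $T\le\bar\nu NT_0$. Since the system is control-affine with a compact convex control set, Filippov's theorem [14] applies. ∎

As in [1], the minimum may be attained at $T=0$. From now on, *optimal* refers to optimal solutions with $T>0$, and statements about controls hold almost everywhere.

## 3 General Properties of Optimal Solutions

Let $\sigma$ and $-\psi$ be the multipliers of $x$ and $w$, and put $\chi=\sigma-\kappa\psi$. The Hamiltonian is

$$H=\sigma\dot x-\psi\dot w+\alpha u+\beta v=-\xi w\sigma+\psi g+(\alpha-\psi)u+(\beta-\chi)v .$$

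The Maximum Principle [14] provides constants $\lambda_0,\alpha,\beta\ge0$, not all zero, with $\alpha(A-\int u)=\beta(B-\int v)=0$ and

$$\dot\sigma=k\psi,\qquad \dot\psi=(\xi+s)\psi-\xi\sigma,\qquad \sigma(T)=\lambda_0,\quad\psi(T)=0. \tag{4}$$

The controls minimize $H$, with minimum value $0$. Thus $u=a$ where $\psi>\alpha$ and $u=0$ where $\psi<\alpha$. Likewise $v=c$ where $\chi>\beta$ and $v=0$ where $\chi<\beta$.

If $\lambda_0=0$, then $\sigma=\psi=0$, and integrating $H=0$ gives $\alpha A+\beta B=0$, a contradiction. We normalize $\lambda_0=1$.

**Lemma 2** *We have $0<\psi<\sigma$ on $[0,T)$.*

**Proof.** This holds just before $T$. Suppose $t_0<T$ is the last time at which it fails. Integrating $\dot\psi=s\psi-\xi(\sigma-\psi)$ backward gives $\psi(t_0)>0$, so $\sigma(t_0)=\psi(t_0)$. From $H=0$ we have $\psi g\ge\xi w\sigma$. Hence $F\ge0$ and $s>k$ at $t_0$. But then $\dot\sigma-\dot\psi=(k-s)\psi<0$ at $t_0$, a contradiction. ∎

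On $[0,T)$ define

$$\rho=\frac\sigma\psi>1,\qquad m=\frac{\dot\psi}\psi=\xi+s-\xi\rho<s,\qquad j=\frac{c(\chi-\beta)_+}{\psi}\ge0 .$$

The adjoint equations and $H=0$ become

$$\dot\rho=k-\rho m,\qquad \dot m=s\dot w-\xi k+\xi\rho m, \tag{5}$$

$$g=\xi\rho w+a(1-\alpha/\psi)_++j. \tag{6}$$

**Lemma 3** *If $w(t)>0$ and $m(t)>0$, then $\psi(t)>\alpha$.*

**Proof.** Suppose $\psi(t)\le\alpha$, and let $(t_0,t]$ be the maximal interval on which $w,m>0$. On it $u=0$, and $g>0$ by (6), so $\dot w<0$. Hence $w(t_0)>0$, which forces $t_0>0$ and $m(t_0)=0$. Now (5) gives $\dot m<\xi\rho m$, and therefore $m(t)<0$, a contradiction. ∎

The next estimate is the main technical step. It limits how fast $p/q$ can fall under the full dose of the inhibitor alone, whatever chemotherapy has been given before.

**Lemma 4** *At every time $t<T$ with $w>0$, $\psi\ge\alpha$ and $\chi\le\beta$,*

$$s(g-a)\le\xi w\max\{k,\tfrac23m\}.$$

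**Proof.** On $[0,T)$ put

$$n=\rho w-\frac{a\alpha}{\xi\psi},\qquad y=\frac{\alpha(a-u)}\psi+j+\kappa v\ge0,\qquad K=k+\tfrac23j .$$

Almost everywhere $\dot j=v(k-\kappa m)-mj$. Together with (2), (3), (5) and (6), this gives

$$\dot w=-\xi n-y,\qquad \dot n=wk-(\xi+s)n-\rho y,\qquad \dot K=-\tfrac23\big(\xi wk+m(j+\kappa v)\big). \tag{7}$$

Equation (6) also gives $\frac32K\le s-(s-m)w$. Hence, for $w>0$,

$$K\le\tfrac23s,\qquad s(w-1)<wm. \tag{8}$$

Note that $n(0)\le0$, and that $n>0$ implies $w>0$. For $w>0$, Lemma 1 gives $wk/s\le\frac23we^{-w}<\frac14$. Thus $\dot n<0$ wherever $n>\frac14$, and so $n\le\frac14$ throughout.

We claim that also

$$n\le h:=\max\{0,\ wK/s,\ w-\tfrac54\}.$$

On the set where $n>h$ we have $0<w<\frac32$, $sn>wk$ and $\dot w<0$. There (7) yields

$$\dot n-\dot w=wk-sn-(\rho-1)y\le0,\qquad \dot K\ge-\tfrac23s(\xi n+y)=\tfrac23s\dot w .$$

It follows that

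$$\frac d{dt}\frac{wK}s\ge\Big[(1-w)\frac Ks+\frac23w\Big]\dot w\ge\dot w,$$

because the bracket is at most $1$ for $0<w<\frac32$, by (8). Thus $\dot n\le\dot w\le\dot h$ almost everywhere on $\{n>h\}$. Since $n(0)\le h(0)$, this set is empty.

At the times in the statement, $K=k$ and $g-a=\xi n$. Either $n\le wk/s$, or

$$n\le\min\{\tfrac14,w-\tfrac54\}\le\tfrac13\cdot\tfrac14+\tfrac23(w-\tfrac54)<\tfrac23(w-1)<\tfrac23\,wm/s .$$

Both alternatives give the assertion. ∎

## 4 Analysis of the Switching Function for Chemotherapy

Put $D=\dot\chi/\psi=k-\kappa m$. If $\kappa=0$, then $\chi$ is strictly increasing. If $\kappa>0$, let $\delta=s-k/\kappa$. Equations (3) and (5) give

$$\dot D=\Gamma(u,v)+(\xi+\delta-m)D, \tag{9}$$

where

$$\Gamma(u,v)=\kappa s(g+\kappa v-u)-k\big(\tfrac23(\xi w+v)+\eta\xi+\delta\big). \tag{10}$$

The function $\Gamma$ depends only on the state and the controls. It decreases in $u$ and is affine in $v$, with slope

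$$Q=\kappa^2s-\tfrac23k=\kappa\big[(\kappa+\tfrac23)\delta+k-\tfrac23s\big]. \tag{11}$$

If $w\ge0$, then $k\le\frac23s$ by Lemma 1. If also $\delta>0$, the identity $\kappa s=\kappa\delta+k$ and (11) give

$$\kappa-\tfrac23\le\delta/s,\qquad Q\le\kappa(\kappa+\tfrac23)\delta. \tag{12}$$

Let $\underline u(t)=a$ if $\psi(t)>\alpha$, and $\underline u(t)=0$ otherwise. Then $u\ge\underline u(t)$ in a neighborhood of $t$.

**Proposition 2** *Let $\kappa>0$. At every time $t<T$ with $D=0$ and $\chi\le\beta$, we have $\delta>0$ and $\Gamma(\underline u,0)<0$. If $w>0$ at such a time, then $\psi>\alpha$ and*

$$\Gamma(a,0)\le-k\delta(1-\xi w/s). \tag{13}$$

**Proof.** Here $j=0$, $m=k/\kappa>0$ and $\delta=s-m>0$. In particular $\kappa s>k$.

If $w\le0$, then (6) gives $g-\underline u\le\xi\rho w\le\xi w$. Hence

$$\Gamma(\underline u,0)\le\xi w(\kappa s-\tfrac23k)-k\delta<0 .$$

If $w>0$, then $\psi>\alpha$ by Lemma 3. Lemma 4 gives $\kappa s(g-a)\le\xi wk\max\{\kappa,\frac23\}$, so

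$$\Gamma(a,0)\le k\big[(\kappa-\tfrac23)_+\xi w-\delta\big].$$

Now (13) follows from (12). Its right side is negative because $\xi w/s\le we^{-w}<1$. ∎

**Theorem 1** *Assume (S). For every optimal solution there is a time $\tau\in[0,T)$ such that $v=0$ on $[0,\tau)$ and $v>0$ on $(\tau,T]$. Moreover, $v=c$ near $T$. If $\eta=1$, then $v=c$ on all of $(\tau,T]$.*

**Proof.** We first show that $D>0$ on $\{t<T:\chi(t)<\beta\}$. This is clear for $\kappa=0$. For $\kappa>0$, equation (9) and Proposition 2 show that $D$ is strictly decreasing near each of its zeros in this set. If $D(t)\le0$ and $\chi(t)<\beta$, it follows that $D<0$ and $\chi<\beta$ on all of $(t,T)$. This contradicts $\dot\chi(T)=\kappa\xi>0$.

Hence the set is an initial interval $[0,\tau)$, possibly empty. If $\tau=T$, then $v=0$ and so $\beta=0$. This is impossible because $\chi>0$ by Lemma 2.

Thus $\tau<T$ and $\chi\ge\beta$ on $[\tau,T]$. The function $\chi$ is strictly increasing near $T$, and everywhere if $\kappa=0$. This proves the last two assertions.

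Finally, let $\kappa>0$. At almost every point of $\{\chi=\beta\}$ we have $D=\dot D=0$, and hence $\Gamma(u,v)=0$. Since $\Gamma(u,0)\le\Gamma(\underline u,0)<0$, this forces $v>0$. ∎

## 5 Analysis of Singular Controls and Their Concatenations

In this section and the next we assume, in addition to (S):

- **(H1)** $a-\kappa c\ge b-\mu$.
- **(H2)** $c+\mu\le\xi\big(\ln(b/\xi)-1\big)$.
- **(H3)** $bp_0/q_0\ge\max\{\xi,\frac23dp_0^{2/3}\}$.

Condition (H1) is the two-agent analogue of the usual assumption $Ga>b-\mu$ for monotherapy [5]. Given (H2), condition (H3) holds whenever $q_0\le\frac32p_0$. None of the conditions involves $A$ or $B$.

By (H2), at every state,

$$\xi w+c+\mu\le\xi\big(\ln(s/\xi)-1\big)\le s/7. \tag{14}$$

We also have $(\ln Y-1)^2\le4e^{-3}Y<Y/5$ for $Y\ge e$. Therefore

$$0<\ell\le\xi w+c\quad\Longrightarrow\quad \ell\le s/7-\mu\ \text{ and }\ \ell^2\le\xi s/5. \tag{15}$$

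**Lemma 5** *Along every admissible trajectory, $s\ge\max\{\xi,k\}$.*

**Proof.** This holds initially by (H3). At $s=\xi$, (14) gives $\dot w\ge-(\xi w+c)-\xi+\frac32k>0$. At $s=k$, it gives

$$\frac d{dt}\ln\frac sk=\dot w-\tfrac23\dot x\ge-\tfrac13(\xi w+c)+\tfrac12s>0 .\qquad∎$$

**Lemma 6** *Let $\kappa>0$. At a time with $D=0$, $\chi=\beta$ and $w\le0$, we have $\Gamma(\underline u,v)<0$ for all $v\in[0,c]$.*

**Proof.** By Proposition 2 it suffices to treat $Q>0$ and $v=c$.

If $\underline u=a$, then (H1) gives $g+\kappa c-a<\xi w$. Hence $\Gamma(a,c)<\xi w(\kappa s-\frac23k)\le0$.

If $\underline u=0$, then (6) reads $g=(\xi+\delta)w$, that is, $k=\frac23(s-\mu+\delta|w|)$. Put $\ell=\xi w+c$. Since $\xi w+\kappa c\le\kappa\ell$, equations (10) and (11) give

$$\Gamma(0,c)\le Q\ell-\delta(\kappa s|w|+k),\qquad Q\le\kappa\delta\big(\tfrac53+\tfrac23|w|\big).$$

For $\ell\le0$ we are done. For $\ell>0$, (15) gives $\frac53\ell<\frac23(s-\mu)\le k$ and $\frac23\ell<s$. So again $\Gamma(0,c)<0$. ∎

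**Lemma 7** *Let $\kappa>0$ and fix $v\in[0,c]$. At a state with $p\le\bar p$, $w>0$, $\delta>0$ and $\Gamma(a,v)=0$, the derivative of $\Gamma(a,v)$ along the flow of the constant control $(a,v)$ is negative.*

**Proof.** Put

$$\ell=\xi w+v,\quad \omega=-\dot w,\quad \epsilon=\delta/s\in(0,1),\quad \Theta_0=\delta+\tfrac23\ell,\quad \Theta=\Theta_0+\eta\xi .$$

Then $\Gamma/k=\kappa s\omega/k-\Theta$, and $\Gamma=0$ means $\omega=(1-\epsilon)\Theta$. By (3),

$$\dot\omega=-(\xi+s)\omega+k\ell,\qquad \dot\Theta=-(s+\tfrac23\xi)\omega+\tfrac23\ell k/\kappa .$$

Substitution gives

$$\frac{\dot\Gamma}k=\Theta\big[\epsilon\Theta-\eta\xi-2\delta-\tfrac13\xi-\tfrac23\epsilon\xi\big]+\frac{\ell Q}\kappa .$$

The bracket is at most $\epsilon\Theta_0-2\delta-\xi/3$, which is negative because $\Theta_0<2s$. By (12), $Q/\kappa\le(\frac43+\epsilon)\delta$. Using (15), we obtain

$$\begin{aligned}
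\frac{\dot\Gamma}k&\le\Theta_0\big(\epsilon\Theta_0-2\delta-\tfrac13\xi\big)+\ell\delta\big(\tfrac43+\epsilon\big)\\
&=\delta^2\Big(\epsilon+\frac{7\ell}{3s}-2\Big)+\frac{4\ell^2\delta}{9s}-\frac{\xi\Theta_0}3
\ \le\ -\frac23\delta^2+\frac4{45}\xi\delta-\frac13\xi\delta<0 .\qquad∎
\end{aligned}$$

We denote arcs with no dose by $\mathbf 0$, arcs at the maximum rates by $\mathbf a$ and $\mathbf c$, and singular arcs by $\mathbf s$. Any of the arcs in a concatenation may be absent.

**Theorem 2** *Assume (S) and (H1)–(H3). For all $A,B>0$, every optimal solution has the following structure.*

*(i) The control $v$ is nondecreasing and has the form $\mathbf{0sc}$. On its singular arc, $u=a$, $p>q$, and*

$$v=-\frac{\Gamma(a,0)}{Q},\qquad \frac{dp^{2/3}}{3\kappa}<v<c. \tag{16}$$

*In particular, this arc can occur only where $dp^{2/3}<3\kappa c$.*

*(ii) The control $u$ has the form $\mathbf{a0sasa0}$. On its singular arcs it equals*

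$$U=g+\kappa v+\xi k/s. \tag{17}$$

**Proof.** (i) By Theorem 1 we may assume $\kappa>0$. We show first that no component of $\{\chi>\beta\}$ ends at a time $t_1<T$.

Suppose one does. Since $\chi\ge\beta$ on $[\tau,T]$, we have $D(t_1)=0$. Also $\Gamma(\underline u,c)\ge0$ at $t_1$, since otherwise (9) would give $D>0$, and thus $\chi<\beta$, just before $t_1$. By Lemma 6 and Proposition 2, $w(t_1)>0$ and $\psi(t_1)>\alpha$. Lemma 7 and (9) then show that

$$w>0,\qquad\Gamma(a,c)>0,\qquad D<0$$

on an interval $(t_0,t_1)$. Take this interval maximal.

On it $\chi>\beta$, so $v=c$. We also have $m>k/\kappa$, so $u=a$ by Lemma 3, and $\delta\ge s-m>0$ up to the endpoints. By (10), $\Gamma(a,c)>0$ implies $\dot w<0$. Hence $w(t_0)>0$ and $t_0>0$. Integrating (9) backward from $t_1$ gives $D(t_0)<0$. Maximality therefore forces $\Gamma(a,c)=0$ at $t_0$, which contradicts Lemma 7.

Thus there is $\tau'\in[\tau,T)$ with $\chi=\beta$ on $(\tau,\tau')$ and $\chi>\beta$ on $(\tau',T]$. Suppose $\tau<\tau'$. On this interval $D=0$ and $\Gamma(u,v)=0$. By Lemma 6, Proposition 2 and (10), we have $w>0$, $u=a$ and $\dot w<0$ almost everywhere. So $w>0$ on $[\tau,\tau')$. Since $m=k/\kappa>0$, it follows that $\psi>\alpha$ on all of $[\tau,\tau']$.

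We have $Qv=-\Gamma(a,0)>0$ almost everywhere. By continuity and Proposition 2, $Qc\ge-\Gamma(a,0)>0$ everywhere on the arc, so $v=-\Gamma(a,0)/Q$ is smooth. Differentiating $\Gamma(a,v)=0$ and using Lemma 7 gives $Q\dot v>0$. Thus $v$ is strictly increasing, and $v<c$ in the interior of the arc. Finally, (12), (13) and (14) give $\frac53\kappa\delta v\ge\frac67k\delta$. Hence $\kappa v>k/2$, which is the lower bound in (16).

(ii) If $\alpha=0$, then $u=a$ throughout. Let $\alpha>0$, so that the control ends with a $\mathbf0$-arc. Put $M=m\exp(-\xi\int_0^t\rho)$. By (5),

$$\dot M=s(u-U)\exp\Big(-\xi\int_0^t\rho\Big). \tag{18}$$

This gives (17) on singular arcs.

*Sign changes of $U$.* From $H=0$ we have $\dot x\le\dot w/\rho$. Where $v$ is constant and $\dot w>0$, Lemma 5 therefore yields

$$\dot U=\Big(\xi+s-\frac{\xi k}s\Big)\dot w-k\Big(1-\frac{2\xi}{3s}\Big)\dot x\ge\Big(\xi+s-k-\frac{\xi k}{3s}\Big)\dot w>0 .$$

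Now $\dot w=u-U+\xi k/s$. Hence, while $v$ is constant, $U$ is strictly increasing near any time with $U\le0$. On an $\mathbf a$-arc the same holds near any time with $U\le a$.

By (i), all jumps of $U$ are upward. By (6), $U>0$ on the closed singular interval of $v$. So there is $t_*\in[0,T]$ with $U<0$ before $t_*$ and $U>0$ after $t_*$.

*Components of $\{\psi<\alpha\}$.* Suppose a component begins at $t'>0$, so that $M(t')\le0$. If $t'\ge t_*$, then $M$ decreases on it by (18), and the component is the terminal one. If $t'<t_*$, then $M$ is strictly increasing on $[0,t']$, so $\psi>\alpha$ on $[0,t')$. Thus there is at most one nonterminal component, and only an initial $\mathbf a$-arc can precede it.

*Components of $\{\psi>\alpha\}$.* Let $(t',t'')$ be a component with $\psi(t')=\alpha$ on which $v$ is constant. Then $M(t')\ge0$, and $\dot M$ changes sign at most once, from positive to negative. Since $\psi$ returns to $\alpha$, we must have $M(t'')<0$ and $U>a$ just before $t''$. So $t''\ge t_*$, and the terminal $\mathbf0$-arc begins at $t''$.

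There is at most one component on which $v$ is not constant. Indeed, $[\tau,\tau']$ is either a point or is contained in a single component.

Hence, between the initial portion $\mathbf{a0}$ and the terminal $\mathbf0$-arc, we have $\psi\ge\alpha$ with at most two $\mathbf a$-arcs. If there are two, the second adjoins the terminal arc. This middle portion therefore has the form $\mathbf{sasa}$. ∎

Formula (17) is the singular control of the inhibitor studied in [7]. Since all arcs are given by explicit feedbacks, Theorem 2 reduces [OC] to a minimization over $T$ and at most eight junction times.

## 6 The Threshold Between Full-Dose and Metronomic Chemotherapy

Let $g_0(w)=\xi w+be^w-\mu$. Let $w_*\in(0,1]$ be the positive solution of $be^w(1-w)=\mu$, and put

$$a_*=g_0(w_*).$$

This is the limit, as $p\to0$, of the monotherapy singular control on the branch $p>q$ of the singular curve in [1]. For $\mu=0$ it equals $\xi+eb$. We call $v$ a *single session* if it equals $c$ on an interval and $0$ elsewhere.

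**Theorem 3** *Assume (S) and (H1)–(H3). Optimal chemotherapy is a single session for all $A,B>0$ if and only if $\eta=1$ or $a-\kappa c\ge a_*$. More precisely:*

*(i) If $a-\kappa c\ge a_*$, then every optimal $v$ has the form $\mathbf{0c}$ and every optimal $u$ has the form $\mathbf{a0s0}$.*

*(ii) Let $\eta<1$ and $a-\kappa c<a_*$. Fix $\theta\in(0,c)$ with $a-\kappa\theta<a_*$, and take $A=aR$ and $B=\theta R$. There are $C,\varepsilon>0$ such that the following holds for all large $R$. Every optimal $v$ has a singular arc that lasts at least $R-C$ and delivers at least $B-C$. Every admissible protocol with a single session ends with a tumor volume at least $e^{\varepsilon R}$ times the optimal one.*

**Proof.** The equivalence follows from (i), (ii) and Theorem 1.

(i) Suppose $\psi$ has a local maximum in $(0,T)$ with $\psi>\alpha$. There $m=0$, so (6) gives $s(1-w)\ge\mu+\frac32k$, and hence $w<w_*$. By Lemma 5, $U\le g_0(w)+\kappa c<a$ near this time. Then (18) shows that the point is a strict local minimum, a contradiction.

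This excludes every $\mathbf a$-arc other than an initial one. It also excludes a singular arc of $v$, since on such an arc $\psi>\alpha$ and $\dot\psi>0$, while $\psi(T)=0$.

(ii) We use a dissipation inequality of the kind familiar from turnpike theory [15]. Constants $C$ are independent of $R$ and of the protocol.

By (H1) there is $w_\theta\in(0,w_*)$ with $g_0(w_\theta)=a-\kappa\theta$. Write

$$g_0(w)=E+\gamma w+W(w),\qquad\gamma=g_0'(w_\theta)>\xi,\qquad E=be^{w_\theta}(1-w_\theta)-\mu\in(0,a).$$

By Lemmas 1 and 5, $w$ stays in $[\ln(\xi/b),a/b]$. On this interval $W(w)\ge\frac\xi2(w-w_\theta)^2$.

Put $r=\xi w_\theta+\theta$, and define the excess of an admissible protocol as

$$X=x(T)-x(0)+rR .$$

For the constant protocol $(a,\theta)$ on $[0,R]$ we have $\dot w\ge g_0(w_\theta)-g_0(w)$. Hence $w\ge w_\theta-Ce^{-\xi t}$ and $X\le C$. So every optimal protocol has $X\le C$.

Choose a small constant $k_1\in(0,k(0))$ such that, whenever $k\le k_1$,

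$$\tfrac32k\le\tfrac12W(w)-\frac{9}{2\xi w_\theta}\,\dot k. \tag{19}$$

This is possible because the last term, with its sign, is at least $3kw/w_\theta$. That settles the case $w\ge w_\theta/2$, and for $w<w_\theta/2$ the function $W$ has a positive lower bound.

A protocol with $k(T)\ge k_1$ has $X\ge rR-C$. For any other protocol, let $t_1$ be the last time with $k=k_1$, and put $J=[t_1,T]$, $A'=\int_Ju$ and $B'=\int_Jv$. Integrating (2) over $J$ and using (19) gives

$$\xi\int_Jw\ge rR-X-B'-C,\qquad \gamma\int_Jw\le A'-\kappa B'-E|J|-\frac12\int_JW+C .$$

Eliminating $\int_Jw$ and using $\gamma w_\theta=a-\kappa\theta-E$, we obtain

$$\Big(1-\frac Ea\Big)(A-A')+\Big(\frac\gamma\xi-\kappa\Big)(B-B')+\frac Ea\int_J(a-u)+\frac12\int_JW\le\frac\gamma\xi X+C. \tag{20}$$

All four terms on the left are nonnegative and have positive coefficients.

Let $J'\subset J$ be an interval on which $v$ has a constant value $v_0\in\{0,c\}$. On it,

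$$\kappa(v_0-\theta)=(u-a)-\dot w-\big(g_0(w)-g_0(w_\theta)\big)+\tfrac32k .$$

The quadratic lower bound on $W$ gives $|g_0(w)-g_0(w_\theta)|\le\frac12\kappa|v_0-\theta|+CW(w)$. Integrating over $J'$ and using (19) and (20), we conclude that

$$|J'|\le C(1+X_+). \tag{21}$$

For an optimal protocol $X\le C$, so $k(T)<k_1$ when $R$ is large. By (20), $B'\ge B-C$ and $|J|\ge A'/a\ge R-C$. By Theorem 2 and (21), all of $J$ except two intervals of bounded length belongs to the singular arc of $v$. This proves the first assertion.

For a single session, either $X\ge rR-C$, or (20) and (21) give

$$\theta R=(B-B')+B'\le C(1+X_+).$$

In both cases $X$ exceeds its optimal value by at least $\varepsilon R$ when $R$ is large. ∎

**Example.** Take the values used in [1]: $\xi=0.084$, $b=5.85$, $d=0.00873$, $\mu=0.02$, and $a=0.15\cdot75=11.25$ in our units. Let $c=0.2$, $(p_0,q_0)=(12000,15000)$ and $0\le\eta\le1$. Then (S) and (H1)–(H3) hold. By (16), singular chemotherapy requires $p<570$.

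For $A\le45$, which is 300 dose units of inhibitor, and $B\le2$, Lemma 1 gives $p>850$ along all admissible trajectories. For these amounts every optimal protocol therefore gives chemotherapy as one terminal full-dose session.

On the other hand, $a_*\approx15.9>a$. So Theorem 3(ii) applies for every $\eta<1$ and every $\theta\in(0,0.2)$, and the single session ceases to be optimal as the amounts grow.

## 7 Conclusion

Under (S), optimal chemotherapy in the combined Hahnfeldt model has no rest periods after it begins. Under (H1)–(H3) in addition, its rate never decreases and the number of arcs is bounded independently of the amounts. For $\eta<1$, the sign of $a-(1-\eta)c-a_*$ then decides whether a single full-dose session is always optimal. Killing tumor cells lowers the ratio $p/q$, and the threshold marks the point at which the inhibitor can no longer compensate for this in a small tumor.

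We have not proved that optimal controls are unique, or that all seven arcs of the inhibitor occur in one solution. The cases $p_0>q_0$ and $\eta>1$ are not covered. Theorem 3(ii) concerns large amounts and very small tumors, where the medical validity of the model would need separate examination.
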